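\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{setspace,amsmath,amssymb,amsthm,enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\ent}{\mathsf{h}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Optimal convergence rate in clustered panel models with
misclassification and cross-sectional dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\onehalfspacing
\maketitle

\begin{abstract}
Suppose that $K$ of the $N$ units in a panel with latent groups are too noisy to be classified from their $T$ observations, and that cross-sectional correlation is restricted only by requiring that averages over the true groups converge at the root $NT$ rate. For $T$ up to about $N^{2/3}$, we show that the minimax rate for the group means is
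\[
\frac{1}{\sqrt{NT}}+\left(\frac{K}{N^2T}\right)^{1/3}+\frac{K}{N\sqrt T}.
\]
The root $NT$ rate is attainable if and only if $K=O(\sqrt{N/T})$. Below this threshold \emph{kmeans} is rate optimal. Above it \emph{kmeans} is suboptimal, and the minimax rate is attained by a filtered moment estimator that does not need to know $K$.

\vspace{4mm}
\noindent\textit{Keywords:} Panel data, latent groups, misclassification, cross-sectional dependence, minimax rate.

\vspace{1mm}
\noindent\textit{JEL codes:} C13, C23, C38
\end{abstract}

\section{Introduction}

Estimators of panel models with latent groups are usually justified by comparing them with an infeasible estimator that knows the groups. If every unit is classified correctly with high probability, the two behave alike (Bonhomme and Manresa, 2015; Su, Shi and Phillips, 2016; Chetverikov and Manresa, 2022). Dzemski and Okui (2021), henceforth DO, show that the comparison survives some misclassification. They let the error variances of some units diverge so fast that these units may be misclassified in the limit. If there are $K$ such units, with variances at most of order $T$, their result gives root $NT$ convergence of \emph{kmeans} for $K=o(\sqrt{N/T})$.

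A less noticed feature of their framework is its treatment of cross-sectional dependence. Consistency requires no restriction on it. For the root $NT$ rate they restrict sums of covariances within groups, without taking absolute values. Units may therefore be strongly correlated, as long as their shocks cancel in the group average. Such cancellation arises when members of a group insure each other or compete for a fixed market.

In this paper we ask whether a precise infeasible estimator guarantees the existence of a precise feasible one. With independent units the question is uninteresting, since the noisy units can be recognized from their sample variances and discarded. With dependent units there is a dilemma. Discarding the noisy units destroys the cancellation that made the group averages precise. Keeping them seems to require knowing where they belong.

We determine the cost of this dilemma up to constant factors. Once $K$ is of larger order than $\sqrt{N/T}$, no estimator is uniformly root $NT$-consistent. The order that appears in DO's sufficient condition for \emph{kmeans} is thus a limit for all procedures. Beyond this limit the worst-case error of \emph{kmeans} is $K/N$, but the best possible error grows much more slowly. It is proportional to $K^{1/3}$ until $K$ reaches $N^{1/2}T^{1/4}$, and from there on it is smaller than the error of \emph{kmeans} by a factor $\sqrt T$. DO suggest in their conclusion that rates between root $N$ and root $NT$ arise when their condition fails narrowly. Our results identify these rates, both for \emph{kmeans} and for the best estimator.

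Recent work on uncertain group membership concentrates on inference. Dzemski and Okui (2024) construct confidence sets for memberships. Nishi and Okui (2026) study unit-specific coefficients when misclassified units are too few to affect the group-level estimates. Gonz\'alez-Casas\'us (2026) gives bias-aware intervals for settings in which they do affect them. Akg\"un and Okui (2025) allow for cross-sectional dependence and test hypotheses about the estimated groups. Our question concerns the best rate over all estimators of the true group means, and we know of no earlier answer under cross-sectional dependence. Minimax estimation under correlated noise is studied by Wang, Yang and Tsybakov (2024) for a different problem, that of functionals of a sparse vector.

Several of our tools are borrowed. Products of repeated measurements are a classical way of estimating the moments of a mixing distribution (Blischke, 1964). We recover support points from moments by a polynomial argument in the manner of Lindsay (1989) and Wu and Yang (2020). Our bound on a sample covariance matrix follows the method of Koltchinskii and Mendelson (2015). One lower bound uses the chi-squared calculation for sparse alternatives (e.g., Baraud, 2002), and another uses a sign symmetry familiar from spin glasses (Nishimori, 2001).

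\section{Setting}

We use the model of DO. There are $G\ge2$ groups, unit $i$ is a member of group $g_i^0$, and
\[
y_{it}=\mu^0_{g_i^0}+u_{it},\qquad u_{it}=\sigma_iv_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T.
\]
Memberships and scales $\sigma_i>0$ are unknown and deterministic. Stacking units gives $y_t=\theta+u_t$. We write $\Omega$ for the covariance matrix of $u_t$, $z_g\in\{0,1\}^N$ for the indicator of group $g$, and $N_g$ for its size. We label groups by increasing mean and choose the unit of measurement so that $\bmu^0$ lies in
\[
\mathcal M=\{\bmu\in[-1,1]^G:\ \mu_{g+1}-\mu_g\ge M_G\text{ for }g<G\}.
\]
The constants $G$ and $M_G\in(0,2/(G-1))$ are known. The units whose classification DO guarantee are those in
\[
\I=\{i:\sigma_i\le\sigma_*\},\qquad \sigma_*=\frac{M_G}{140}\sqrt{\frac{T}{\log N}}.
\]
We call them \emph{quiet} and the others \emph{noisy}.

The \emph{kmeans} estimator $\hat{\bmu}^{\mathrm{km}}$ minimizes $\sum_{i,t}(y_{it}-\mu_{g_i})^2$ over $\mu_1\le\dots\le\mu_G$ and all assignments. We compare it with an estimator $\hat{\bmu}$ that never assigns the noisiest units to groups. Put $n=\lfloor T/4\rfloor$.

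\emph{Step 1 (pooling).} Compute each unit's sample mean and sample standard deviation $\hat\sigma_i$ from periods $1,\dots,n$. Let $\hat\I=\{i:\hat\sigma_i\le2\sigma_*\}$ and $\hat K=\max\{1,N-\#\hat\I\}$. Sort the sample means of the units in $\hat\I$ and cut the list into cells wherever two neighbors differ by more than $M_G/2$. Let $\Pi$ be the orthogonal projection that averages coordinates within each cell and leaves coordinates outside $\hat\I$ unchanged.

\emph{Step 2 (filtering).} Let $x_s=\Pi(y_{n+2s}-y_{n+2s-1})/\sqrt2$ and
\[
\hat\Lambda=\frac1n\sum_{s=1}^nx_sx_s',\qquad
\lambda=\hat K+\left(\frac{N^2T}{\hat K}\right)^{1/3},\qquad
B=\lambda(\lambda I+\hat\Lambda)^{-1}.
\]
For $t>3n$ put $\tilde y_t=B\Pi y_t$. This shrinks the directions in which the errors vary most.

\emph{Step 3 (moment matching).} Let $\iota=\sqrt{-1}$, $\ell=\lfloor n/(2G)\rfloor$, $f(x)=(1+\iota x/\ell)^\ell$ and
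\[
\hat\varphi_j=\frac1N\sum_{i=1}^N\ \prod_{t=3n+1}^{3n+j\ell}\left(1+\frac{\iota\tilde y_{it}}{\ell}\right),\qquad j=1,\dots,2G-1.
\]
Choose $(\hat{\bmu},\hat q)$ to minimize $\max_j|\hat\varphi_j-\sum_gq_gf(\mu_g)^j|$ over $\bmu\in\mathcal M$ and probability vectors $q$.

\section{Main results}

Let $K\ge1$ be an integer that may depend on $N$ and $T$. Throughout, $N,T\to\infty$ with
\begin{equation}\label{eq:seq}
\frac{(\log N)^3}{T}\to0,\qquad \frac TN\to0,\qquad \frac{K\sqrt{\log N}}{N}\to0.
\end{equation}
The restriction $T=o(N)$ describes the range in which DO's condition allows any noisy units. Fix constants $q_{\min}\in(0,1/G)$, $\nu\ge2$, $\kappa\ge3$ and $L,\delta>0$.

\begin{assumption}\label{as:model}
\begin{enumerate}[label=\roman*)]
\item $\bmu^0\in\mathcal M$ and $N_g\ge q_{\min}N$ for all $g$.
\item The vectors $v_1,\dots,v_T$ are i.i.d., with $\E v_{it}=0$, $\E v_{it}^2=1$ and $\E\exp(|v_{it}|/\nu)\le2$.
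\item $\E(w'u_t)^4\le\kappa(w'\Omega w)^2$ for all $w\in\mathbb R^N$.
\item At most $K$ units are noisy, and $\sigma_i^2\le LT$ for all $i$.
\end{enumerate}
\end{assumption}

Part i) asks for separated groups of comparable size. Parts ii) and iii) concern the shape of the error distribution. Gaussian vectors satisfy them whatever their correlation matrix. Part iv) allows a unit's time average to have a variance that does not vanish, so that its own time series does not reveal its group.

\begin{assumption}\label{as:oracle}
$\var\big(\sum_{i:g_i^0=g}u_{it}\big)\le\delta N$ for all $g$.
\end{assumption}

This says exactly that the infeasible group averages have variance of order at most $1/(NT)$. DO impose their variance condition on the quiet members of each group, whereas we impose ours on the whole group. Under Assumption~\ref{as:model}iv) their bound on the amount of misclassification holds if $K=o(\sqrt{N/T})$. Any sum of errors of noisy units then has variance $o(N)$, and the distinction is immaterial. For larger $K$ it matters, and ours is the version that describes the infeasible estimator.

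Let $\mathcal P_K$ be the set of models that satisfy both assumptions. An estimator $\check{\bmu}$ \emph{attains the rate} $\rho=\rho_{N,T}$ if
\[
\lim_{C\to\infty}\limsup_{N,T\to\infty}\sup_{P\in\mathcal P_K}P\Big(\max_g|\check\mu_g-\mu^0_g|>C\rho\Big)=0.
\]
We begin with the benchmark. The ``if'' part follows the argument of DO.

\begin{lemma}[Rate of \emph{kmeans}]\label{lem:km}
The estimator $\hat{\bmu}^{\mathrm{km}}$ attains $\rho$ if and only if $(NT)^{-1/2}+K/N=O(\rho)$.
\end{lemma}

The filtered moment estimator improves on this rate.

\begin{theorem}\label{th:upper}
The estimator $\hat{\bmu}$ attains the rate
\[
r(K)=\frac{1}{\sqrt{NT}}+\left(\frac{K}{N^2T}\right)^{1/3}+\frac{K}{N\sqrt T}.
\]
\end{theorem}

By Assumption~\ref{as:oracle}, $\theta$ is nearly orthogonal to the directions in which the errors vary most. Filtering therefore biases the moments only by $O_p(1/\lambda)$. In return, it reduces their nonlinear fluctuations to $O_p(\sqrt{\lambda\hat K/T}/N)$. Balancing the two gives the cube root. The last term arises because $T$ periods only let us control directions with variance above order $\hat K$, which bounds $\lambda$ from below.

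The next result shows that all three terms are needed.

\begin{theorem}\label{th:lower}
There are constants $c,C_0>0$ such that, with
\[
\underline r(K)=\frac1{\sqrt{NT}}+\min\left\{\left(\frac{K}{N^2T}\right)^{1/3},\frac1T\right\}+\frac{K}{N\sqrt T}\,1(K\ge C_0T\log N),
\]
every estimator $\check{\bmu}$ satisfies
\[
\liminf_{N,T\to\infty}\sup_{P\in\mathcal P_K}P\big(|\check\mu_1-\mu_1^0|\ge c\,\underline r(K)\big)\ge c.
\]
This remains true if the supremum is restricted to Gaussian models.
\end{theorem}

In the models used in the proof, blocks of noisy units receive common shocks, which quiet units absorb through small opposite movements. For the second term, a few blocks belong to a different group than the one that absorbs their shocks. The matrix $\Omega$ is the same whichever blocks these are, so even knowing $\Omega$ would not remove this term. For the third term, every shock is absorbed within its own group, but there are too many blocks to tell from $T$ periods which group absorbs which shock.

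\begin{corollary}\label{cor}
\begin{enumerate}[label=\roman*)]
\item Some estimator attains $(NT)^{-1/2}$ if and only if $K=O(\sqrt{N/T})$.
\item Suppose that $T^3(\log N)^4=O(N^2)$ or that $K\ge C_0T\log N$. Then $r(K)$ is the minimax rate: some estimator attains $\rho$ if and only if $r(K)=O(\rho)$.
\end{enumerate}
\end{corollary}

Under the conditions of part ii) there are three regimes.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Number of noisy units & \emph{kmeans} & Minimax rate\\
\hline
$K\le\sqrt{N/T}$ & $(NT)^{-1/2}$ & $(NT)^{-1/2}$\\
$\sqrt{N/T}\le K\le N^{1/2}T^{1/4}$ & $K/N$ & $K^{1/3}(N^2T)^{-1/3}$\\
$K\ge N^{1/2}T^{1/4}$ & $K/N$ & $K/(N\sqrt T)$\\
\hline
\end{tabular}
\end{center}
For example, with $K$ of order $\sqrt N$ the worst-case error of \emph{kmeans} is $N^{-1/2}$, so it gains nothing from a longer panel. The optimal error is $N^{-1/2}T^{-1/3}$.

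Weak dependence is more commonly expressed through absolute covariances,
\begin{equation}\label{eq:abs}
\frac1N\sum_{i=1}^N\sum_{j=1}^N|\Omega_{ij}|\le A.
\end{equation}
Bonhomme and Manresa (2015) use a condition of this type with bounded $A$. By letting $A$ depend on $N$ and $T$ we can connect that case with ours.

\begin{theorem}\label{th:abs}
Suppose that $T^3(\log N)^4=O(N^2)$. There is a constant $A_0$ such that, for $A\ge A_0$, the minimax rate over the models in $\mathcal P_K$ that satisfy \eqref{eq:abs} is
\[
\min\Big\{r(K),\sqrt{A/(NT)}\Big\}.
\]
The second rate in the minimum is attained by averaging $y_{it}$, $t>n$, within each cell of Step~1.
\end{theorem}

For every such $K$ and $A$, it is therefore rate optimal either to discard the noisiest units or to use $\hat{\bmu}$.

\section{Conclusion}

When group averages owe their precision to cancellation between units, not knowing the groups is costless in terms of rates exactly when $K=O(\sqrt{N/T})$. Beyond this point there is an unavoidable loss, which is of smaller order than the loss incurred by \emph{kmeans}. These are worst-case statements, and we have not derived a limit distribution for $\hat{\bmu}$. Our bounds can differ when $T$ exceeds roughly $N^{2/3}$ and $K<C_0T\log N$, although the root $NT$ threshold is sharp there too. Serial dependence, regressors and variances of larger order than $T$ are not covered.

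\appendix
\section{Appendix: Mathematical proofs}

The letters $c$ and $C$ denote positive constants that depend only on $G,M_G,q_{\min},\nu,\kappa,L,\delta$. Inequalities are asserted for all sufficiently large $N,T$. Stochastic orders and statements that hold with probability approaching one (wpa1) are uniform over $\mathcal P_K$. We write $\preceq$ for the positive semidefinite order. The standard concentration, symmetrization and contraction inequalities that we use are in Boucheron, Lugosi and Massart (2013).

\begin{lemma}\label{lem:conc}
Let $T/5\le n\le T$. For each $i\le N$ let $w_{i1},\dots,w_{in}$ be i.i.d.\ with mean zero, variance at most one and $\E\exp(|w_{it}|/(2\nu))\le2$. Then, wpa1,
\[
\max_i\Big|\frac1n\sum_tw_{it}\Big|\le2\sqrt{\frac{\log N}{n}},\qquad
\max_i\Big|\frac1n\sum_t(w_{it}^2-\E w_{it}^2)\Big|\le\frac12.
\]
\end{lemma}

\begin{proof}
For small $|s|$ we have $\log\E e^{sw_{it}}\le s^2/2+C|s|^3$. By Chernoff's bound with $s=\pm2\sqrt{\log N/n}$, the first inequality fails for a given $i$ with probability at most $N^{-2+o(1)}$.

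Next, all $|w_{it}|$ are at most $6\nu\log N$ except with probability $2Nn/N^3=o(1)$. Truncation at this level changes $\E w_{it}^2$ by $o(1)$. The truncated squares have bounded variance and are at most $C(\log N)^2$. By Bernstein's inequality, their average deviates from its mean by more than $1/4$ with probability at most $2\exp(-cn/(\log N)^2)=o(1/N)$. Union bounds over $i$ complete the proof.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $x_1,\dots,x_n$ be i.i.d.\ vectors with $\E x_sx_s'=\Lambda$ and $\E(w'x_s)^4\le\kappa(w'\Lambda w)^2$ for all $w$. Let $\hat\Lambda=n^{-1}\sum_sx_sx_s'$. With probability at least $1-\exp(-n/(8\kappa^2))$,
\[
\Lambda\preceq4\hat\Lambda+256\kappa\,\frac{\tr\Lambda}{n}\,I.
\]
\end{lemma}

\begin{proof}
By homogeneity it suffices to show $w'\hat\Lambda w\ge1/4$ on
\[
\mathcal W=\{w:\ w'\Lambda w=1,\ 256\kappa\tr(\Lambda)\|w\|^2\le n\},
\]
which we may assume to be nonempty. Let $\chi(x)=\min\{x^2,\kappa\}$. Since $x^2-\chi(x)\le x^4/(4\kappa)$, we have $\E\chi(w'x_s)\ge3/4$ on $\mathcal W$. Put
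\[
Z=\sup_{w\in\mathcal W}\Big\{\E\chi(w'x_1)-\frac1n\sum_s\chi(w'x_s)\Big\}.
\]
The function $\chi$ is $2\sqrt\kappa$-Lipschitz. With independent random signs $\epsilon_s$, symmetrization and contraction give
\[
\E Z\le4\sqrt\kappa\,\E\sup_{w\in\mathcal W}\frac1n\sum_s\epsilon_sw'x_s
\le4\sqrt\kappa\,\sup_{w\in\mathcal W}\|w\|\sqrt{\frac{\tr\Lambda}{n}}\le\frac14.
\]
Changing one $x_s$ changes $Z$ by at most $\kappa/n$. By the bounded differences inequality, $Z\le1/2$ with the stated probability. In that case $w'\hat\Lambda w\ge3/4-Z\ge1/4$ on $\mathcal W$.
\end{proof}

\begin{lemma}\label{lem:invert}
Let $\bmu,\bmu^0\in\mathcal M$ and let $q,q^0$ be probability vectors with $\min_gq^0_g\ge q_{\min}$. If
\[
\Big|\sum_gq_gf(\mu_g)^j-\sum_gq^0_gf(\mu^0_g)^j\Big|\le\eta\qquad\text{for }j=1,\dots,2G-1,
\]
then $\max_g|\mu_g-\mu^0_g|\le C\eta$.
\end{lemma}

\begin{proof}
On $[-1,1]$ we have $|f|\le2$ and $\operatorname{Im}f'(x)=\operatorname{Re}(1+\iota x/\ell)^{\ell-1}\ge\cos1$. Hence $|f(x)-f(x')|\ge|x-x'|/2$. Fix $g$ and let
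\[
p(w)=\prod_{h=1}^G\big(w-f(\mu_h)\big)\prod_{h\ne g}\big(w-f(\mu_h^0)\big).
\]
This polynomial has degree $2G-1$ and bounded coefficients. The hypothesis holds trivially for $j=0$, so
\[
q_g^0\,|p(f(\mu_g^0))|=\Big|\sum_hq^0_hp(f(\mu^0_h))-\sum_hq_hp(f(\mu_h))\Big|\le C\eta.
\]
Separation of $\bmu^0$ gives $\prod_h|\mu^0_g-\mu_h|\le C\eta$. By separation of $\bmu$, at most one factor is smaller than $M_G/2$. Thus $|\mu_g^0-\mu_{h(g)}|\le C\eta$ for some $h(g)$. If $C\eta<M_G/2$, then $g\mapsto h(g)$ is strictly increasing and hence the identity. Otherwise the claim follows from the boundedness of $\mathcal M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:km}]
Let bars denote averages over all periods and let $\hat\theta$ be the vector of fitted values. Since $\|\hat\theta-\bar y\|\le\|\theta-\bar y\|$,
\[
\E\|\hat\theta-\theta\|^2\le4\E\|\bar u\|^2\le4(N\sigma_*^2/T+KL)=o(N).
\]
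Each $\mu_g^0$ is therefore within $o_p(1)$ of a fitted center, and by separation $\hat{\bmu}^{\mathrm{km}}-\bmu^0=o_p(1)$. By Lemma~\ref{lem:conc}, $\max_{i\in\I}|\bar u_i|\le M_G/70$ wpa1, so all quiet units are assigned correctly wpa1. Writing $\hat g_i$ for the assignments and $\hat N_g$ for the fitted group sizes, we then have $\hat N_g\ge cN$ and
\begin{equation}\label{eq:km}
\hat N_g(\hat\mu^{\mathrm{km}}_g-\mu^0_g)=z_g'\bar u+\sum_{i\notin\I}\big[1(\hat g_i=g)-1(g_i^0=g)\big](\bar y_i-\mu_g^0).
\end{equation}
The two terms are $O_p(\sqrt{N/T})$ and $O_p(K)$. This proves sufficiency.

Conversely, suppose that \emph{kmeans} attains $\rho$. Theorem~\ref{th:lower}, whose proof does not use this lemma, gives $(NT)^{-1/2}=O(\rho)$. Give $\lfloor K/2\rfloor$ members of group 2 a common error $e_t\sim\mathcal N(0,LT)$ and equally many the error $-e_t$. Give all other units independent $\mathcal N(0,\delta)$ errors. This model is in $\mathcal P_K$. The event $\bar e>4$ has a fixed positive probability. On it, up to an event of vanishing probability, the units with error $-e_t$ are assigned to group 1 and have $\bar y_i-\mu_1^0\le-2$, while those with error $e_t$ are not assigned to group 1. For $g=1$ the sum in \eqref{eq:km} is then at most $-2\lfloor K/2\rfloor$. Since also $1/N=O(\rho)$, we obtain $K/N=O(\rho)$.
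\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
\emph{Pooling.} By Lemma~\ref{lem:conc}, wpa1 we have $\sigma_i/2\le\hat\sigma_i\le2\sigma_i$ for all $i$. Then $\I\subset\hat\I\subset\{i:\sigma_i\le4\sigma_*\}$ and $\hat K\le K$. By the same lemma, wpa1 the sample mean of every $i\in\hat\I$ is within
\[
8\sigma_*\sqrt{5\log N/T}<M_G/4
\]
of $\theta_i$. The cells are then the intersections of $\hat\I$ with the true groups, and their sizes satisfy $\tilde N_g\ge q_{\min}N-K\ge cN$. We condition on the first $n$ periods and assume these events.

Now $\Pi z_g=z_g$ and $\Pi\theta=\theta$. The matrix $\Lambda=\Pi\Omega\Pi$ satisfies
\begin{equation}\label{eq:Lambda}
z_g'\Lambda z_g\le\delta N,\qquad \max_i\Lambda_{ii}\le LT,\qquad \tr\Lambda\le C\hat KT.
\end{equation}
For the last bound, note that a cell differs from its group by at most $\hat K$ units. Its error sum has variance at most $2\delta N+2\hat K^2LT$, and it contributes this variance divided by $\tilde N_g$ to the trace. The units outside $\hat\I$ contribute at most $\hat KLT$.

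\emph{Filtering.} The $x_s$ are i.i.d.\ with mean zero and covariance matrix $\Lambda$. They satisfy the moment condition of Lemma~\ref{lem:cov} because $(\kappa+3)/2\le\kappa$. By convexity, the variables $x_{is}/\sqrt{LT}$ satisfy the conditions of Lemma~\ref{lem:conc}. Moreover, $D=N+\sum_gz_g'\hat\Lambda z_g$ has expectation at most $CN$. Since $\lambda\ge\hat K$, wpa1
\begin{equation}\label{eq:event}
\Lambda\preceq C(\hat\Lambda+\lambda I),\qquad \max_i\hat\Lambda_{ii}\le CT,\qquad D\le N\sqrt T.
\end{equation}
From now on we condition on the first $3n$ periods and assume \eqref{eq:event}. Put $H=I-B$. The vectors $\tilde y_t$ are i.i.d.\ with mean $\tilde\theta=\theta-H\theta$ and covariance matrix $\Xi=B\Lambda B$.

We have $0\preceq H^2\preceq H\preceq\hat\Lambda/\lambda$ and $\theta=\sum_g\mu_g^0z_g$. Hence $\theta'H\theta\le CD/\lambda$ and, by Cauchy--Schwarz,
\begin{equation}\label{eq:H}
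\|H\theta\|^2\le\frac{CD}\lambda,\qquad |z_g'H\theta|\le\frac{CD}\lambda,\qquad
(H\theta)_i^2\le H_{ii}\,\theta'H\theta\le\frac{CTD}{\lambda^2}\le CT.
\end{equation}
The last step uses $\lambda\ge\hat K^{1/4}(N^2T/\hat K)^{1/4}=(N^2T)^{1/4}$.

The first part of \eqref{eq:event} gives $\Xi\preceq CB(\hat\Lambda+\lambda I)B\preceq C\lambda I$ and $H\Lambda H\preceq C\hat\Lambda$. Therefore $\Xi\preceq2\Lambda+2H\Lambda H\preceq2\Lambda+C\hat\Lambda$. Also $\tr\Xi\le\tr\Lambda$. Together with \eqref{eq:Lambda} these bounds yield
\begin{equation}\label{eq:Xi}
z_g'\Xi z_g\le CD,\qquad \max_{i,k}|\Xi_{ik}|\le CT,\qquad
\sum_{i,k}\Xi_{ik}^2\le\|\Xi\|\tr\Xi\le C\lambda\hat KT.
\end{equation}

\emph{Bias of the moments.} Fix $j$ and let $J=j\ell$ and $\varphi_j=\sum_g(N_g/N)f(\mu_g^0)^j$. By \eqref{eq:H}, all $\theta_i$ and $\tilde\theta_i$ lie in an interval $|x|\le C\sqrt T$. On this interval, for $0\le J'\le J$,
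\[
|1+\iota x/\ell|^{J'}\le\exp\big(jx^2/(2\ell)\big)\le C.
\]
The first two derivatives of $(1+\iota x/\ell)^{J'}$ are therefore bounded there as well. Independence over time gives $N\E\hat\varphi_j=\sum_if(\tilde\theta_i)^j$. By Taylor's theorem and \eqref{eq:H},
\[
N|\E\hat\varphi_j-\varphi_j|\le\Big|\sum_g(f^j)'(\mu_g^0)\,z_g'H\theta\Big|+C\|H\theta\|^2\le\frac{CD}{\lambda}.
\]

\emph{Variance of the moments.} Let $\beta_i=1+\iota\tilde\theta_i/\ell$. By independence over time, the product for unit $i$ times the conjugate of the product for unit $k$ has expectation $(\beta_i\bar\beta_k+\Xi_{ik}/\ell^2)^J$. Thus
\[
N^2\E|\hat\varphi_j-\E\hat\varphi_j|^2=\sum_{s=1}^J\binom Js\ell^{-2s}\sum_{i,k}(\beta_i\bar\beta_k)^{J-s}\,\Xi_{ik}^s,
\qquad \binom Js\ell^{-2s}\le\frac{(C/T)^s}{s!}.
\]
For $s=1$ the inner sum is the quadratic form of $\Xi$ at the vector $(\beta_i^{J-1})_i$. This vector is within distance $C\|H\theta\|$ of $\sum_g(1+\iota\mu_g^0/\ell)^{J-1}z_g$. The form is therefore at most $CD+C\lambda\|H\theta\|^2\le CD$. By \eqref{eq:Xi}, the terms with $s\ge2$ add up to at most
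\[
C\sum_{s\ge2}\frac{(C/T)^s}{s!}(CT)^{s-2}\lambda\hat KT\le\frac{C\lambda\hat K}{T}.
\]
Since $D=O_p(N)$, we have shown
\[
N|\hat\varphi_j-\varphi_j|=O_p\Big(\sqrt{N/T}+N/\lambda+\sqrt{\lambda\hat K/T}\Big).
\]
The definition of $\lambda$ gives $N/\lambda\le(N\hat K/T)^{1/3}$ and $\sqrt{\lambda\hat K/T}\le\hat K/\sqrt T+(N\hat K/T)^{1/3}$. As $\hat K\le K$, it follows that $\max_j|\hat\varphi_j-\varphi_j|=O_p(r(K))$. The true parameter is feasible in Step~3, so Lemma~\ref{lem:invert} applies with $\eta=2\max_j|\hat\varphi_j-\varphi_j|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
It suffices to prove the bound for each term of $\underline r(K)$ separately. Fix $\bmu^*$ in the interior of $\mathcal M$ and put
\[
\Delta=\mu_2^*-\mu_1^*,\qquad \tau^2=\delta N/2,\qquad a=\sqrt{N/T}.
\]
All our models have the following form. There are blocks of units of sizes $b_j$, with $\sum_jb_j\le K$. Block $j$ belongs to group $\gamma_j\in\{1,2\}$ and its shock is absorbed by group $o_j\in\{1,2\}$. Its units share the error $e_{jt}\sim\mathcal N(0,LT)$. The remaining units are divided among the groups in a fixed way and as evenly as possible. The $\tilde N_g$ of them in group $g$ each have the error
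\[
\tilde N_g^{-1}\Big(\eta_{gt}-\sum_{j:o_j=g}b_je_{jt}\Big),\qquad \eta_{gt}\sim\mathcal N(0,\tau^2).
\]
All $e_{jt}$ and $\eta_{gt}$ are independent. Units outside the blocks have variance at most $C(N+TK^2)/N^2$, so they are quiet by \eqref{eq:seq}. Our mean vectors will be $\bmu=\bmu^*+o(1)$, and hence Assumption~\ref{as:model} holds. Assumption~\ref{as:oracle} holds if $o_j=\gamma_j$ for all $j$, because the error sum of group $g$ is then $\eta_{gt}$.

The data are equivalent to the block outcomes $Y_{jt}=\mu_{\gamma_j}+e_{jt}$ and the group totals over the units outside the blocks,
\begin{equation}\label{eq:Q}
Q_{gt}=\tilde N_g\mu_g+\sum_{j:o_j=g}b_j(\mu_{\gamma_j}-Y_{jt})+\eta_{gt}.
\end{equation}
For the first two terms we use Le Cam's bound. If two mixtures of models are within total variation distance $1/2$ and their values of $\mu_1$ differ by $d$, then under one of the models any estimator errs by at least $d/2$ with probability at least $1/4$.

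\medskip
\noindent\textbf{First term.} Use no blocks and shift $\mu_1^*$ by $d=\tau/(\tilde N_1\sqrt T)\ge c(NT)^{-1/2}$. The Kullback--Leibler divergence is $1/2$, so the total variation distance is at most $1/2$.

\medskip
\noindent\textbf{Second term.} With $K_0=\min\{K,a^4\}$, this term equals $(a^2K_0)^{1/3}/N$. Let
\[
m_0=\lceil2e^{\Delta^2/L}\rceil,\quad c_1=\min\Big\{m_0^{-1/2},\frac\delta{2L}\Big\},\quad
k=\big\lfloor c_1(K_0/a)^{2/3}\big\rfloor,\quad b=\big\lfloor(a^4/K_0)^{1/3}\big\rfloor\ge1.
\]
If $k=0$, then $K_0\le Ca$ and the bound for the first term suffices. Otherwise take $m=m_0k^2$ blocks of size $b$, all with $o_j=1$. Note that
\[
mb\le K,\qquad kb^2LT\le\delta N/2,\qquad kb\ge c_1(a^2K_0)^{1/3}/4.
\]
Under $P_0$ all blocks belong to group 1 and $\bmu=\bmu^*$. For a set $Z$ of $k$ blocks, let $P_Z$ be the model in which the blocks in $Z$ belong to group 2 instead and $\mu_1^*$ is replaced by $\mu_1^*-d$, where
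\[
d=\frac{kb\Delta}{\tilde N_1+(m-k)b}.
\]
Under $P_Z$ each group's error sum has variance at most $\tau^2+kb^2LT\le\delta N$, so $P_Z\in\mathcal P_K$. The choice of $d$ leaves $\tilde N_1\mu_1+b\sum_j\mu_{\gamma_j}$ unchanged. By \eqref{eq:Q}, the law of $Q$ given $Y$ is thus the same under $P_0$ and every $P_Z$. It remains to compare the laws of $Y$, for which the independent time averages $\bar Y_j\sim\mathcal N(\mu_{\gamma_j},L)$ are sufficient.

Removing the shift $d$ from these averages changes their law under $P_Z$ by $o(1)$ in total variation, since the divergence is at most $md^2/(2L)\le CK^2/N^2$. After this change, let $\chi^2$ be the chi-squared divergence of the uniform mixture over $Z$ from the law under $P_0$. For independent uniform $Z$ and $Z'$,
\[
1+\chi^2=\E\exp\Big(\frac{\Delta^2}{L}\#(Z\cap Z')\Big)\le\Big(1+\frac km\big(e^{\Delta^2/L}-1\big)\Big)^k\le e^{1/2}.
\]
Here we used that a convex function of a hypergeometric variable has expectation no larger than under the corresponding binomial law (Hoeffding, 1963, Theorem~4). The total variation distance between $P_0$ and the mixture of the $P_Z$ is at most $\frac12\sqrt{e^{1/2}-1}+o(1)<1/2$. Since $d\ge kb\Delta/N$, the bound follows.

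\medskip
\noindent\textbf{Third term.} Let $m=\lceil C_1T\rceil$, where $C_1\ge1$ is chosen below. Put $k_*=\lceil\log_2N\rceil$ and $b=\lfloor K/(3m)\rfloor$. Choose $C_0$ so that $K\ge C_0T\log N$ implies $b\ge k_*$. At each level $k=0,\dots,k_*$ take $m$ blocks of size $\lceil2^{-k}b\rceil$. Then
\[
\sum_jb_j\le3mb\le K,\qquad \sum_jb_j^2\le3mb^2.
\]
Draw independent uniform signs $\epsilon_j$. Let $\gamma_j=o_j=1$ if $\epsilon_j=-1$ and $\gamma_j=o_j=2$ otherwise. Put
\[
S=\sum_jb_j\epsilon_j,\qquad \mu_g=\mu_g^*-\frac{\Delta S}{4N_g}\quad(g=1,2),\qquad \mu_g=\mu^*_g\quad(g>2).
\]
Every realization of the signs gives a model in $\mathcal P_K$. We show that $S$ cannot be estimated with an error of smaller order than $b\sqrt m$.

\emph{Reduction.} Let $X_{jt}=Y_{jt}-(\mu_1^*+\mu_2^*)/2$. For $g=1,2$, the blocks in group $g$ contain $(\sum_jb_j+(-1)^gS)/2$ units. Substituting in \eqref{eq:Q}, the terms in $S$ cancel and
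\[
\tilde N_g\mu_g^*+(-1)^g\frac\Delta4\sum_jb_j-Q_{gt}=\sum_{j:\gamma_j=g}b_jX_{jt}-\eta_{gt}.
\]
Take the sum and the difference of these two equations and stack over time. This shows that the data are a fixed function of $X$, of
\[
W=\sum_jb_j\epsilon_jX_j+\zeta,\qquad \zeta=\eta_1-\eta_2\sim\mathcal N(0,2\tau^2I_T),
\]
and of $(\eta_1+\eta_2,\eta_3,\dots,\eta_G)$, which is independent of $(\epsilon,X,W)$.

Now replace the law of $X_j$ given $\epsilon$ by $\mathcal N(\epsilon_j\frac\Delta2\mathbf 1,LT\,I_T)$, keeping the formula for $W$. The Kullback--Leibler divergence between the two joint laws is at most
\[
Cm(k_*+1)\,\E S^2/N^2\le CK^2\log N/N^2=o(1).
\]
We may therefore work under the new law, under which the pairs $(\epsilon_j,X_j)$ are i.i.d.

\emph{An information bound.} Write $\Ent$ for entropy and $\ent$ for differential entropy, with natural logarithms, and $\phi_v$ for the $\mathcal N(0,vI_T)$ density. Let $\epsilon^\circ$ be a copy of $\epsilon$ that is conditionally independent given $X$. The positive numbers
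\[
H_0=\Ent(\epsilon_j\mid X_j),\qquad p_0=P(\epsilon_j\ne\epsilon_j^\circ)
\]
depend only on $\Delta^2/L$. Let $\epsilon^{(0)}$ collect the signs at level 0. We claim that, if $C_1\ge16/p_0$, the conditional mutual information satisfies
\begin{equation}\label{eq:info}
\mathsf I(\epsilon^{(0)};W\mid X)\le C_2T,
\end{equation}
where $C_2$ depends only on $p_0$.

Let $V=LTmb^2+\tau^2$. Since $Tmb^2\le K^2$, we have $V\le N\tau^2$. Let $W^-$ be $W$ without the terms of level 0. The left side of \eqref{eq:info} equals $\ent(W\mid X)-\ent(W^-\mid X)$. The vector $W$ is Gaussian with covariance matrix at most $3VI_T$, so
\begin{equation}\label{eq:hW}
\ent(W\mid X)\le\frac T2\log(6\pi eV).
\end{equation}
Let $p(\cdot\mid X)$ be the conditional density of $W^-$. By Jensen's inequality,
\[
e^{-\ent(W^-\mid X)}\le\E\int p(w\mid X)^2\,dw=\E\,\phi_{4\tau^2}\Big(\sum_jb_j(\epsilon_j-\epsilon_j^\circ)X_j\Big),
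\]
where the sum here and in the next display runs over levels $k\ge1$. Rotate $\mathbb R^T$ so that the first axis is parallel to $\mathbf 1$. The first factor of the density is at most $1/\tau$. The other $T-1$ coordinates of the $X_j$ are i.i.d.\ $\mathcal N(0,LT)$ and independent of $(\epsilon,\epsilon^\circ)$. Integrating them out gives
\[
e^{-\ent(W^-\mid X)}\le\tau^{-1}\E\big[(V^\circ)^{-(T-1)/2}\big],\qquad
V^\circ=\tau^2+LT\sum_{j:\epsilon_j\ne\epsilon_j^\circ}b_j^2.
\]
Let $k^\circ$ be the first level $k\ge1$ at which $\epsilon$ and $\epsilon^\circ$ differ in at least $p_0m/2$ places, and set $k^\circ=k_*+1$ if there is none. Then $V^\circ\ge4^{-k^\circ}p_0V/2$. When $k^\circ=k_*+1$ this follows from $V\le N\tau^2$. By Chernoff's bound and independence across levels,
\[
P(k^\circ\ge k)\le e^{-(k-1)p_0m/8}\le e^{-2T(k-1)}.
\]
Hence
\[
e^{-\ent(W^-\mid X)}\le\tau^{-1}\Big(\frac{p_0V}2\Big)^{-(T-1)/2}\sum_{k\ge1}2^{kT}e^{-2T(k-1)}
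\le2^{T+1}\tau^{-1}\Big(\frac{p_0V}2\Big)^{-(T-1)/2}.
\]
Combining this with \eqref{eq:hW} and $\log(V/\tau^2)\le\log N\le T$ proves \eqref{eq:info}. We now fix $C_1=\max\{16/p_0,\,2C_2/H_0\}$. By subadditivity of entropy,
\begin{equation}\label{eq:entropy}
\sum_{j\text{ at level }0}\Ent(\epsilon_j\mid X,W)\ge\Ent(\epsilon^{(0)}\mid X,W)\ge mH_0-C_2T\ge mH_0/2.
\end{equation}

\emph{Two draws from the posterior.} Let $\epsilon'$ be a copy of $\epsilon$ that is conditionally independent given $(X,W)$. Put $S'=\sum_jb_j\epsilon_j'$ and $\mathcal D=\{j:\epsilon_j\ne\epsilon_j'\}$. The entropy of a Bernoulli$(q)$ variable is at most $2\sqrt{q(1-q)}$. By Jensen's inequality, $P(j\in\mathcal D)\ge\Ent(\epsilon_j\mid X,W)^2/2$. With $\alpha=H_0^2/8$, it follows from \eqref{eq:entropy} that the expected number of blocks of level 0 in $\mathcal D$ is at least $\alpha m$. This number never exceeds $m$, so
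\begin{equation}\label{eq:D}
P\Big(\sum_{j\in\mathcal D}b_j^2\ge\alpha mb^2/2\Big)\ge\alpha/2.
\end{equation}

The set $\mathcal D$ is independent of $\epsilon$. To see this, let $U_j=\epsilon_jX_j$ and let $\psi$ be the density of $U_j$. The pair $(U,W)$ is independent of $\epsilon$. Put $\omega_j=\epsilon_j\epsilon_j'$, so that $\epsilon_j'X_j=\omega_jU_j$. By Bayes' rule, the law of $\omega$ given $(\epsilon,U,W)$ is proportional to
\[
\phi_{2\tau^2}\Big(W-\sum_jb_j\omega_jU_j\Big)\prod_j\psi(\omega_jU_j),
\]
which does not involve $\epsilon$. Thus $\omega$, and with it $\mathcal D$, is independent of $\epsilon$.

Given $\mathcal D$, the difference $S-S'=2\sum_{j\in\mathcal D}b_j\epsilon_j$ is therefore a weighted sum of independent uniform signs. Its fourth moment is at most three times its squared variance. By the Paley--Zygmund inequality, $(S-S')^2\ge2\sum_{j\in\mathcal D}b_j^2$ with conditional probability at least $1/12$. With \eqref{eq:D} this gives $P(|S-S'|\ge b\sqrt{\alpha m})\ge\alpha/24$. For any $\hat S$ computed from $(X,W)$ and independent noise, $(\hat S,S)$ and $(\hat S,S')$ have the same law. By the triangle inequality,
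\begin{equation}\label{eq:S}
P\big(|\hat S-S|\ge b\sqrt{\alpha m}/2\big)\ge\alpha/48.
\end{equation}

Under the original law, \eqref{eq:S} holds up to $o(1)$. Apply it to $\hat S=-4\tilde N_1(\check\mu_1-\mu_1^*)/\Delta$, for which
\[
\hat S-S=-\frac{4\tilde N_1}{\Delta}(\check\mu_1-\mu_1)+\Big(\frac{\tilde N_1}{N_1}-1\Big)S.
\]
The last term is $o_p(b\sqrt m)$, and $b\sqrt m\ge cK/\sqrt T$. Hence $|\check\mu_1-\mu_1|\ge cK/(N\sqrt T)$ with probability at least $\alpha/48-o(1)$ on average over the signs, and so for at least one realization of them.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
With $a=\sqrt{N/T}$ we have $Nr(K)=a+(a^2K)^{1/3}+K/\sqrt T$. If $K=O(a)$, this is $O(a)$. Conversely, $\sqrt{NT}\,\underline r(K)\ge\min\{(K/a)^{1/3},a\}$, which is unbounded if $K/a$ is, because $a\to\infty$. This proves i).

For ii) we show $r(K)=O(\underline r(K))$. Suppose first that $K\ge C_0T\log N$. The two rates then differ only if $K>a^4$, in which case $(a^2K)^{1/3}\le\sqrt K\le K/\sqrt T$. Suppose next that $K<C_0T\log N$ and $T^3(\log N)^4=O(N^2)$. Then $K=O(a^4)$, so the second terms are of the same order. Also $K^4=O(N^2T)$, which is equivalent to $K/\sqrt T=O((a^2K)^{1/3})$.
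\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:abs}]
Theorem~\ref{th:upper} gives the rate $r(K)$. Condition on the first $n$ periods and assume the events in the pooling step of its proof. The average of $y_{it}$ over cell $g$ and $t>n$ is then unbiased for $\mu^0_g$, with variance at most $NA/(\tilde N_g^2(T-n))\le CA/(NT)$. Using the estimator with the smaller bound attains the stated minimum.

For the lower bound, consider the models in the proof of Theorem~\ref{th:lower} with some $K'\le K$ in place of $K$. The loading vector of $e_{jt}$ has $\ell_1$-norm $2b_j$ and that of $\eta_{gt}$ has $\ell_1$-norm one. In each construction $\sum_jb_j^2\le CN^2r(K')^2$. Hence
\[
\frac1N\sum_{i,k}|\Omega_{ik}|\le\frac1N\Big(G\tau^2+4LT\sum_jb_j^2\Big)\le C_3NT\,r(K')^2
\]
for a constant $C_3$. Let $A_0=9C_3$ and let $K'$ be the largest integer in $[1,K]$ for which the right side is at most $A$. It exists because $r(1)\le3(NT)^{-1/2}$. Since $r(K'+1)\le2r(K')$,
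\[
r(K')\ge\min\Big\{r(K),\tfrac12\sqrt{A/(C_3NT)}\Big\}.
\]
The models for $K'$ lie in $\mathcal P_K$ and satisfy \eqref{eq:abs}. They give the lower bound $\underline r(K')$, which is of the order of $r(K')$ by the proof of Corollary~\ref{cor}.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Akg\"un, O. and R. Okui (2025). Robust inference methods for latent group panel models under possible group non-separation. arXiv:2511.18550.
\item Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8, 577--606.
\item Blischke, W. R. (1964). Estimating the parameters of mixtures of binomial distributions. \emph{Journal of the American Statistical Association} 59, 510--528.
\item Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83, 1147--1184.
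\item Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Chetverikov, D. and E. Manresa (2022). Spectral and post-spectral estimators for grouped panel data models. arXiv:2212.13324.
\item Dzemski, A. and R. Okui (2021). Convergence rate of estimators of clustered panel models with misclassification. \emph{Economics Letters} 203, 109844. We refer to the August 2020 version, arXiv:2008.04708.
\item Dzemski, A. and R. Okui (2024). Confidence set for group membership. \emph{Quantitative Economics} 15, 245--277.
\item Gonz\'alez-Casas\'us (2026). Cited from the account in Nishi and Okui (2026, Section~1).
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.
\item Koltchinskii, V. and S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices} 2015, 12991--13008.
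\item Lindsay, B. G. (1989). Moment matrices: applications in mixtures. \emph{Annals of Statistics} 17, 722--740.
\item Nishi, M. and R. Okui (2026). Inference methods for unit-specific coefficients in panel data models with latent group structure. arXiv:2606.22035.
\item Nishimori, H. (2001). \emph{Statistical Physics of Spin Glasses and Information Processing}. Oxford University Press.
\item Su, L., Z. Shi and P. C. B. Phillips (2016). Identifying latent structures in panel data. \emph{Econometrica} 84, 2215--2264.
\item Wang, Y., P. Yang and A. B. Tsybakov (2024). Minimax estimation of functionals in sparse vector model with correlated observations. arXiv:2407.14778.
\item Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48, 1981--2007.
\end{list}

\end{document}
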